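# The Precise Boundary of Decidability for $\mathcal{ALC}$ with Densely Ordered O-Minimal Concrete Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concrete domains allow Description Logics to compare numerical values. The standard condition under which $\mathcal{ALC}(\mathfrak D)$ remains decidable with general TBoxes is $\omega$-admissibility of the domain $\mathfrak D$. We prove a converse for all o-minimal domains with finitely many predicates that include equality and a dense linear order without endpoints. These cover the ordered rationals with finitely many linear constraints, and the ordered reals with finitely many polynomial or exponential constraints. For each such $\mathfrak D$, ontology consistency is ExpTime-complete if $\mathfrak D$ is a reduct of an $\omega$-admissible domain, and undecidable otherwise. The first case occurs exactly when the theory of $\mathfrak D$ is $\omega$-categorical. Undecidability needs no constants and no functional roles, and uses only feature paths with at most one role. We also obtain a dichotomy between ExpTime and undecidability for the extensions of Allen's interval algebra over the reals by finitely many semialgebraic relations.

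**Keywords:** Description Logics, Concrete Domains, Decidability, O-Minimality, Dichotomy

## 1. Introduction

Ontologies about schedules, prices or measurements need to relate the numbers attached to different objects. *Description Logics (DLs)* do this through *concrete domains* [1]. Over $(\mathbb Q,<,=)$, the inclusion $\top\sqsubseteq\forall\,\mathsf{arrival},\mathsf{nextLeg}\;\mathsf{departure}.{<}$ says that every leg of a journey ends before the next one starts. To say that at least an hour lies between them, or that a fare at most doubles, the domain needs further predicates. It is therefore important to know which predicates can be added without losing decidability.

Earlier work gives sufficient conditions on both sides. With general TBoxes, arithmetic leads to undecidability [2], and so does the single predicate $y=x+1$ [3]. On the positive side, Lutz and Miličić introduced *$\omega$-admissibility* [5], which Baader and Rydval extended to arbitrary arities and connected to homogeneous structures [4]. Borgwardt, De Bortoli and Koopmann [6] proved that consistency over an $\omega$-admissible domain is ExpTime-complete if its constraint satisfaction problem is in ExpTime. Their bound has since been extended to richer logics [7, 8]. There are also decidable domains outside this framework, notably the ordered integers [8, 9, 10]. These results leave open whether some predicates of linear or real arithmetic lie outside the framework and still preserve decidability.

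We show that this cannot happen once the order is present. Our setting consists of the *o-minimal* extensions of a dense linear order without endpoints by finitely many predicates. For every such domain $\mathfrak D$, reasoning in $\mathcal{ALC}(\mathfrak D)$ is decidable if and only if $\mathfrak D$ is a reduct of an $\omega$-admissible domain, and it is then ExpTime-complete (Theorem 12). Within this class, the algorithm of [6] thus covers every decidable case. These cases have a simple form: the line is cut into finitely many intervals, some intervals are identified by monotone bijections, and the predicates only compare values under this identification. Pillay and Steinhorn found this form when they classified the $\omega$-categorical o-minimal structures [11]. Our contribution is that all other domains in the class yield undecidability.

Three obstacles separate this from a reduction that uses $y=x+1$. First, an ontology has only existential access to the domain, so a predicate such as $y<x+1$ gives only approximations of its boundary. Second, these boundaries may interact like the pieces of an interval exchange, with no evident successor function. We deal with both obstacles by storing counters as distances in a graph and comparing them through the branching of models. Third, without constants an ontology cannot name the part of the line in which a predicate behaves as intended. A model is free to put its values elsewhere. We exclude this by a packing argument, which makes a model exhibit so many irregularities that no further ones can exist.

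Section 3 treats the decidable domains, Section 4 gives a criterion for undecidability, and Section 5 shows that the two exhaust the class. Section 6 applies the result to linear constraints and to Allen's algebra. The proofs that are left out of the main text are given in the appendix.

## 2. Preliminaries

**Concrete Domains.** A *concrete domain* $\mathfrak D$ is a relational structure over a set $D$ with finitely many predicates. A *constraint system* is a set of atoms $P(v_1,\dots,v_k)$, and $\mathrm{CSP}(\mathfrak D)$ asks whether a finite system has a solution in $\mathfrak D$. A system is *complete* if, for each arity $k$ of the signature, it has exactly one atom on every $k$-tuple of its variables. Following [4, 5, 6], we call $\mathfrak D$ *$\omega$-admissible* if

- for each arity $k$ of the signature, the $k$-ary predicates partition $D^k$;
- equality has a quantifier-free, equality-free definition;
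- the union of two finite, complete, satisfiable systems that agree on their shared variables is satisfiable;
- a countable system is satisfiable whenever its finite subsystems are; and
- $\mathrm{CSP}(\mathfrak D)$ is decidable.

It is *ExpTime-$\omega$-admissible* if moreover $\mathrm{CSP}(\mathfrak D)$ is in ExpTime. We call $\mathfrak D$ a *reduct* of $\mathfrak D^+$ if both have the same elements and every predicate of $\mathfrak D$ is a union of predicates of $\mathfrak D^+$.

**Ontologies.** The logic $\mathcal{ALC}(\mathfrak D)$ adds to $\mathcal{ALC}$ *features*, which denote partial functions from individuals to $D$. A *feature path* has the form $f$ or $rf$. Its values at an individual are the $f$-value of that individual or the $f$-values of its $r$-successors, respectively. The concept $\exists p_1,\dots,p_k.P$ holds if some tuple of values of the paths $p_1,\dots,p_k$ lies in $P$, and $\forall p_1,\dots,p_k.P$ holds if all such tuples do. An *ontology* consists of a general TBox and of concept and role assertions. The domain is fixed and is not part of the input.

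**Theorem 1** ([4, 5] and [6, Theorem 8]). *If $\mathfrak D$ is $\omega$-admissible, then concept satisfiability w.r.t. TBoxes in $\mathcal{ALC}(\mathfrak D)$ is decidable. If $\mathfrak D$ is ExpTime-$\omega$-admissible, then ontology consistency is ExpTime-complete.*

Both statements pass to reducts, since a restriction over a union of predicates is a Boolean combination of restrictions over single predicates.

**O-Minimal Domains.** By an *o-minimal domain* we mean a concrete domain $\mathfrak D=(D,<,=,P_1,\dots,P_r)$ in which $<$ is a dense linear order without endpoints and every definable subset of $D$ is a finite union of points and intervals. Here *definable* means first-order definable with parameters, and intervals have endpoints in $D\cup\{\pm\infty\}$. Examples are $\mathbb Q$ with semilinear predicates, and $\mathbb R$ with predicates definable from addition, multiplication and exponentiation [12, 13].

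We use the following standard facts [12, Chapters 3 and 4].

- A definable unary function is piecewise continuous, and constant or strictly monotone on each piece.
- Definable sets have cell decompositions, and cells are definably connected. The members of a definable family have boundedly many definably connected components.
- For non-empty definable $X\subseteq D^k$, the set $\overline X\setminus X$ has smaller dimension than $X$, and the boundary of $X$ has dimension less than $k$. Only finitely many fibres of a definable function on $X$ have dimension $\dim X$.

A *box* is a product of non-empty bounded open intervals, called its *sides*. A *rectangle* is a box in $D^2$. Two boxes are *separated* if their $i$-th sides are disjoint for every $i$. A condition is *existential* if it is expressed by an existential formula **without parameters**. Such formulas may negate atoms, and they refer to boxes through variables for the endpoints.

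In Sections 3 to 5, $\mathfrak D$ is a fixed o-minimal domain.

## 3. Frames and Decidability

The classification depends on the graphs formed by definable monotone functions.

**Definition 2.** A *link* is a definable, continuous, strictly monotone bijection between non-empty open intervals. A *curve* is a symmetric subset of $D^2$ that is a finite union of graphs of links. We view a curve as an undirected graph with vertex set $D$, and its *components* are those of this graph. A curve, or a family of curves, is *bounded* if one natural number bounds the sizes of all its components.

Every walk in a curve follows a sequence of links. If its first vertex is moved slightly, all its vertices move continuously and injectively. We can thus *perturb* a walk so that it avoids a given finite set.

**Definition 3.** A *frame* $F$ consists of

- a finite set of *marks*, which cuts $D$ into open intervals called *gaps*;
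- an equivalence relation on the gaps; and
- links $g_{IJ}\colon I\to J$ between equivalent gaps, with $g_{II}=\mathrm{id}$ and $g_{JK}\circ g_{IJ}=g_{IK}$.

The curve $\Gamma_F$ is the union of the graphs of these links. We choose a representative $I^*$ in the class of each gap $I$. The *position* of $x\in I$ is $\pi(x):=g_{II^*}(x)$, and each mark is its own position. A set is *$F$-simple* if it is defined by a Boolean combination of conditions $x_i<c$, $x_i=c$ and $\pi(x_i)<\pi(x_j)$, where $c\in D$. The domain $\mathfrak D$ is *framed* if all its predicates are $F$-simple for some frame $F$.

For example, the extension of $(\mathbb Q,<,=)$ by $x+y<0$ is framed. We take the mark $0$ and identify the two gaps by $x\mapsto-x$, so that $\pi(x)=|x|$.

Two tuples $\bar x,\bar y\in D^k$ belong to the same *region* of $F$ if, for all $i,j$, the points $x_i,y_i$ are the same mark or lie in the same gap, and $\pi(x_i)<\pi(x_j)$ iff $\pi(y_i)<\pi(y_j)$. There are finitely many regions of each arity. They resemble the clock regions of Alur and Dill [14].

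**Lemma 4.** *Let $\Gamma$ be a bounded curve and $E_0\subseteq D$ be finite. There is a frame $F'$ whose set of marks contains $E_0$ and is a union of components of $\Gamma$, such that $\Gamma_{F'}$ relates two non-marks iff they lie in the same component.*

*If $F$ is a frame with marks in $E_0$ and $\Gamma_F\subseteq\Gamma$, then every region of $F'$ lies in a region of $F$. In particular, all $F$-simple sets are $F'$-simple.*

**Lemma 5.** *If $\mathfrak D$ is framed, then it is a reduct of an ExpTime-$\omega$-admissible domain and its theory is $\omega$-categorical.*

*Proof.* We apply Lemma 4 to $\Gamma_F$ to turn the constants in the definitions of the predicates into marks. Every predicate is then a union of regions. Let $\mathfrak D^+$ have as predicates all regions whose arity occurs in $\mathfrak D$. They partition the corresponding powers of $D$, and equality is a union of binary regions.

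A *diagram* assigns a mark or a gap to each variable, and linearly preorders the variables assigned to each class of gaps. Every valuation induces a diagram by comparing positions. This diagram determines the regions of all tuples and is determined by the binary regions. Conversely, every countable diagram is induced by a valuation, since every countable linear order embeds into every gap.

It follows that $\mathrm{CSP}(\mathfrak D^+)$ is in NP, as we can guess a diagram. Two diagrams that agree on their shared variables have a common extension, because linear preorders do. This gives amalgamation. If all finite parts of a countable system are satisfiable, propositional compactness gives a diagram for the whole system, and hence a solution.

Finally, the finite partial maps that preserve diagrams form a back-and-forth system for $\mathfrak D$. There are thus finitely many types of each arity, and the Ryll-Nardzewski theorem applies. ∎

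## 4. Undecidability without Constants

An ontology may be unable to require that a pair lies on a curve, and yet be able to require that the curve passes through a rectangle. We borrow the name for this property from computable analysis [15].

**Definition 6.** A family $(Z_p)$ of subsets of $D^k$, indexed by tuples $p$ over $D$, is *overt* if "the box $B$ meets $Z_p$" is an existential condition on $p$ and $B$. A single set is treated as a family indexed by the empty tuple.

For example, if $y<x+1$ is a predicate, then the line $y=x+1$ is overt. A rectangle meets it iff it contains both a pair that satisfies the predicate and a pair that does not.

**Lemma 7.** *Let $(\Gamma_p)$ be an overt definable family of curves. For each $n$, the condition that $\Gamma_p$ has a walk $x_1,\dots,x_n$ with $x_i\in A_i$ for all $i$ is existential in $p$ and the bounded open intervals $A_1,\dots,A_n$.*

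We describe TBoxes in a more convenient notation. A *rule system* has finitely many relation symbols, among them a nullary symbol $\mathsf{Start}$, and one rule $Q(\bar x)\to\varphi_Q(\bar x)$ for each symbol $Q$. The formula $\varphi_Q$ is built with $\wedge$, $\vee$ and $\exists$ from atoms $Q'(\bar v)$ and from existential conditions. The system is *solvable* if its symbols can be interpreted over $D$ so that $\mathsf{Start}$ and all rules hold.

**Lemma 8.** *Over any concrete domain with an equality predicate, solvability of rule systems reduces to concept satisfiability w.r.t. TBoxes.*

### 4.1. Counting with Monotone Families

A set $M\subseteq D^2$ is *increasing* if $(x,y),(x',y')\in M$ and $x<x'$ imply $y\le y'$. *Decreasing* sets are defined dually. A *monotone family* is an overt family of definable sets that are all increasing or all decreasing.

**Lemma 9.** *Suppose that there are finitely many monotone families and a number $s$ with the following property. For each $n$ there are at most $s$ links, each with its graph inside a member of one of the families, that together with their inverses form a curve with a component of size at least $n$. Then solvability of rule systems over $\mathfrak D$ is undecidable.*

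*Proof.* We reduce from the non-halting problem for two-counter machines [16]. We reserve $s$ *slots* for each family and $s$ for its transpose. A *token* is a tuple over $D$ that specifies

- for each slot $j$, a member $M_j$ of its family and a bounded open interval $I_j$, possibly empty;
- an open *target* interval $(a,b)$; and
- an *enclosure* $[l,u]$ with $l\le u$.

For an increasing slot $j$ and $x\in I_j$, let
$$f_j(x):=\sup\{y\mid (x',y)\in M_j\text{ for some }x'<x\}.$$
For a decreasing slot we use the infimum. If this value is $\pm\infty$, we set $f_j(x):=x$. Let $\mathrm{dist}(x)\in\mathbb N\cup\{\infty\}$ be the least number of applications of these partial functions that lead from $x$ into the target. We write $\mathrm{lo}(\tau)$ and $\mathrm{hi}(\tau)$ for the infimum and supremum of $\mathrm{dist}$ on the enclosure of the token $\tau$. The token has *value* $n\in\mathbb N$ if both equal $n$.

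The following conditions are existential.

- $\mathsf{In}(\tau)$ says that $[l,u]\subseteq(a,b)$, and $\mathsf{Out}(\tau)$ that $[l,u]\cap(a,b)=\emptyset$.
- $\mathsf{Off}_j(\tau)$ says that $[l,u]\cap I_j=\emptyset$.
- For an increasing slot, $\mathsf{Step}_j(\tau,\tau')$ says that $\tau'$ agrees with $\tau$ except for its enclosure $[l',u']$, that $[l,u]\subseteq I_j$, and that $M_j$ has a point with $x<l$, $y>l'$ and a point with $x>u$, $y<u'$. For a decreasing slot, the two conditions on $y$ are exchanged.

Since $M_j$ is monotone, $\mathsf{Step}_j(\tau,\tau')$ implies $f_j([l,u])\subseteq[l',u']$, and hence $\mathrm{hi}(\tau)\le\mathrm{hi}(\tau')+1$.

To compare two tokens, we let the first follow one path while the second follows all paths. All quantifiers below range over tokens.
$$
\begin{aligned}
\mathsf{Le}(\tau,\rho)&\to \mathsf{In}(\tau)\vee\bigvee_j\exists\tau'\,\big(\mathsf{Step}_j(\tau,\tau')\wedge\mathsf{Lt}(\tau',\rho)\big),\\
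\mathsf{Lt}(\tau,\rho)&\to \mathsf{Out}(\rho)\wedge\bigwedge_j\Big(\mathsf{Off}_j(\rho)\vee\exists\rho'\,\big(\mathsf{Step}_j(\rho,\rho')\wedge\mathsf{Le}(\tau,\rho')\big)\Big).
\end{aligned}
$$
We abbreviate
$$\mathsf{Succ}(\tau,\rho):=\mathsf{Lt}(\tau,\rho)\wedge\bigvee_j\exists\rho'\,\big(\mathsf{Step}_j(\rho,\rho')\wedge\mathsf{Le}(\rho',\tau)\big).$$

**Claim 1** (Soundness). *In every interpretation that satisfies the two rules, $\mathsf{Le}(\tau,\rho)$ implies $\mathrm{hi}(\tau)\le\mathrm{lo}(\rho)$, and $\mathsf{Lt}(\tau,\rho)$ implies $\mathrm{hi}(\tau)+1\le\mathrm{lo}(\rho)$.*

**Claim 2** (Completeness). *There are tokens $\tau_0,\tau_1,\dots$ and an interpretation satisfying the two rules in which $\mathsf{In}(\tau_0)$ and all $\mathsf{Succ}(\tau_n,\tau_{n+1})$ hold.*

By Claim 1, $\mathsf{Succ}(\tau,\rho)$ implies
$$\mathrm{hi}(\tau)+1\le\mathrm{lo}(\rho)\le\mathrm{hi}(\rho)\le\mathrm{lo}(\tau)+1.$$
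Thus, if one of the two tokens has a value, then so does the other, and that of $\rho$ is larger by one.

Each state $i$ of the machine receives a symbol $Q_i$. An increment of the first counter, and a test for zero with decrement, become
$$
\begin{aligned}
Q_i(\tau,\rho)&\to\exists\tau'\,\big(\mathsf{Succ}(\tau,\tau')\wedge Q_{i'}(\tau',\rho)\big),\\
Q_i(\tau,\rho)&\to\big(\mathsf{In}(\tau)\wedge Q_{i'}(\tau,\rho)\big)\vee\exists\tau'\,\big(\mathsf{Succ}(\tau',\tau)\wedge Q_{i''}(\tau',\rho)\big),
\end{aligned}
$$
respectively. The second counter is treated in the same way. The rule of the halting state has an unsatisfiable right-hand side, and $\mathsf{Start}$ requires the initial state on two tokens that satisfy $\mathsf{In}$.

In a solution, induction along the run shows that each configuration is represented by tokens with the correct values. Hence the machine does not halt. Conversely, if it does not halt, we extend the interpretation of Claim 2 by putting $(\tau_n,\tau_{n'})$ into $Q_i$ for each configuration $(i,n,n')$ of the run. ∎

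### 4.2. Certifying Monotonicity

A curve is a finite union of monotone pieces, but an ontology has no constants with which to select one. The next proof constructs an existential certificate that a rectangle contains no unwanted pieces.

**Lemma 10.** *If some overt definable family of curves is unbounded, then solvability of rule systems over $\mathfrak D$ is undecidable.*

*Proof.* Let $(\Gamma_p)$ be such a family. There is a number $K$ such that each $\Gamma_p$ is a disjoint union of at most $K$ points and at most $K$ graphs of links, which we call its *arcs*. Let $\Gamma_p^+$ and $\Gamma_p^-$ be the unions of its increasing and its decreasing arcs. A rectangle meets $\Gamma_p^+$ iff it contains $2K+1$ rectangles that meet $\Gamma_p$ and follow each other in both coordinates. Hence $(\Gamma_p^+)$ is overt, and so is $(\Gamma_p^-)$.

An *antichain* of sign $+$ is a sequence of points of $\Gamma_p^+$ in which $x$ strictly increases and $y$ strictly decreases. An antichain of sign $-$ is a sequence in $\Gamma_p^-$ in which both strictly increase. Antichains have at most $K$ points. There is therefore a least $m\ge1$ such that the number of pairwise separated rectangles that each contain an antichain of size $m+1$ is bounded independently of $p$. We call a rectangle *bad* if it contains an antichain of this size.

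A *pattern of length $n$* for $p$ is a sequence of $n$ pairwise separated rectangles of the following kind.

- If $m=1$, they are squares $A_i\times A_i$ such that $\Gamma_p$ has a walk $x_1,\dots,x_n$ with $x_i\in A_i$.
- If $m\ge2$, each of them contains an antichain of size $m$.

Being bad and being a pattern of a given length are existential conditions, by overtness and Lemma 7. Patterns of every length exist for suitable $p$. For $m\ge2$ this follows from the minimality of $m$. For $m=1$ it holds because graphs of bounded degree with large components have long simple paths.

Let $k$ be the largest number such that, for every $n$, some $p$ admits $k$ bad rectangles and a pattern of length $n$, with all these rectangles pairwise separated. It exists by the choice of $m$. Fix $n_0$ such that no $p$ admits $k+1$ bad rectangles and a pattern of length $n_0$ in this way.

We call a rectangle $\Omega$ *certified* for $p$ if there are $k$ bad rectangles and a pattern of length $n_0$ that, together with $\Omega$, are pairwise separated. This condition is existential. By the choice of $n_0$, **a certified rectangle is not bad**.

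For a sign $\varepsilon$ and $1\le i\le m$, let $M^{\varepsilon,i}_{p,\Omega}$ be empty if $\Omega$ is not certified for $p$. Otherwise, let it consist of the $i$-th points of the antichains of sign $\varepsilon$ and size $m$ in $\Omega$. For fixed $\varepsilon$ and $i$, this family is overt, because the points of an antichain can be enclosed in small rectangles in the same relative position. It is also monotone. Indeed, suppose that the $i$-th points $z_i,z_i'$ of two such antichains form an antichain in this order. Then $z_1,\dots,z_i,z_i',\dots,z_m'$ shows that $\Omega$ is bad.

It remains to verify the hypothesis of Lemma 9. Let $N$ be large, and take $p$ with $k$ bad rectangles and a pattern of length $n_0+N$, all pairwise separated. From each axis, remove the closures of the corresponding sides of the bad rectangles and of the first $n_0$ pattern rectangles. At most $c:=k+n_0+1$ open intervals remain on each axis, and they contain the sides of the other $N$ pattern rectangles. We truncate the unbounded intervals while keeping this property. The resulting products are at most $c^2$ certified rectangles.

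*Case $m=1$.* We perturb the walk so that all its edges lie on arcs. Each edge between its last $N$ vertices lies in one of the certified rectangles. Restricting the arcs to these rectangles gives at most $Kc^2$ links. Each has its graph inside some $M^{\varepsilon,1}_{p,\Omega}$, and together they connect $N$ distinct points.

*Case $m\ge2$.* Given $n\ge3$, choose $N$ so large that $n$ of the remaining pattern rectangles lie in the same certified $\Omega$ and have antichains on the same sequence of arcs $f_1,\dots,f_m$. Assume that these arcs increase; the other case follows by reversing the second axis. The rectangles can be numbered as $A_t\times C_t$ with $A_1<\dots<A_n$ and $C_1<\dots<C_n$.

Let $H:=(\sup A_1,\inf A_n)$. All $f_i$ are defined on $H$, and their graphs over $H$ lie in $\Omega$. Since the arcs are disjoint, the antichain in $A_2\times C_2$ shows that $f_1>\dots>f_m$ throughout $H$. By continuity, each $(x,f_i(x))$ with $x\in H$ is then the $i$-th point of an antichain in $\Omega$. So the graph of $f_i|_H$ lies in $M^{+,i}_{p,\Omega}$.

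Let $x\in H$ satisfy $x<\sup A_t$, where $t\le n-3$. Choose $z\in A_{t+2}$ with $f_2(z)\in C_{t+2}$. Then
$$f_2(x)<f_1(x)<\sup C_{t+1}<f_2(z),$$
so $f_2^{-1}(f_1(x))$ exists and lies strictly between $x$ and $\sup A_{t+2}$. Iterating from a point of $A_2$, we find components for the two links $f_1|_H$ and $f_2|_H$ whose size tends to infinity with $n$.

In both cases Lemma 9 applies. ∎

## 5. The Classification

We now show that a domain is framed whenever Lemma 10 does not apply. The predicates may have any arity, and a relevant curve may become apparent only when many arguments move together. We therefore release the arguments one at a time.

**Lemma 11.** *If every overt definable family of curves is bounded, then $\mathfrak D$ is framed.*

*Proof.* A *section* of arity $m$ is a subset of $D^m$ obtained from a predicate by fixing the values of all but $m$ arguments. We prove by induction on $m$ that there is a frame $F$ such that $\Gamma_F$ is overt and all sections of arity at most $m$ are $F$-simple. For the largest arity in $\mathfrak D$, this gives the lemma. For $m=1$, the frame without marks works by o-minimality.

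Let $m\ge2$, and let $F$ be the frame for $m-1$. A region is *free* if none of its coordinates is a mark. A free region is parametrized homeomorphically by the list $t_1<\dots<t_d$ of the distinct positions of its coordinates. This list ranges over an open subset of $D^d$, and each coordinate is obtained by applying a link to one $t_l$.

For a frame $G$ and a definable set $Y$, let $S_G(Y)$ be the union, over the free regions $\sigma$ of $G$, of the boundary of $Y\cap\sigma$ relative to $\sigma$. A set is *flat* if it is covered by finitely many hyperplanes of the form $x_i=c$.

**Claim 3.** *Let all sections of arity less than $m$ be $G$-simple. Let $Y$ be a section of arity at most $m$, and let $B$ be a box or the whole space. Then $Y\cap B$ is $G$-simple iff $S_G(Y)\cap B$ is flat.*

The sections of arity $m$ form finitely many definable families. Consider one of them, $(Y_w)$, where $w$ lists the fixed values. A *thread* is a set $\{(x,f_2(x),\dots,f_m(x))\mid x\in I\}$, where $f_2,\dots,f_m$ are links with domain $I$.

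**Claim 4.** *Each set $S_F(Y_w)$ is the union of a flat set and finitely many threads.*

Let $N_w$ consist of the points of $S_F(Y_w)$ that have a surrounding box in which $S_F(Y_w)$ is a thread. This is a definable family. By Claim 4 and cell decomposition, $N_w$ is a finite union of threads and $S_F(Y_w)\setminus N_w$ is flat. Since no thread is flat, Claim 3 gives, for every box $B$,
$$Y_w\cap B\text{ is $F$-simple}\quad\text{iff}\quad B\cap N_w=\emptyset.\tag{1}$$
Let $\Gamma_w$ be the union of $\Gamma_F$ and the projections of $N_w$ to all ordered pairs of distinct coordinates. These sets form a definable family of curves.

**Claim 5.** *The family $(\Gamma_w)$ is overt.*

The family $(\Gamma_w\cup\Gamma_{w'})$ is then overt as well, and thus bounded by assumption. This prevents the curves from varying continuously with $w$.

**Claim 6.** *The union $\bigcup_w\Gamma_w$ is a curve.*

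This union is overt, because we can quantify $w$ existentially. Let $\Gamma$ be the union of $\Gamma_F$ and the curves obtained in this way from all families of sections of arity $m$. It is an overt curve and hence bounded. We apply Lemma 4 to $\Gamma$ and the marks of $F$ to obtain a frame $F'$.

Let $N$ bound the components of $\Gamma$. Since walks can be perturbed away from the marks, a rectangle $A\times C$ meets $\Gamma_{F'}$ iff $\Gamma$ has a walk with at most $N$ vertices from $A$ to $C$. By Lemma 7, $\Gamma_{F'}$ is overt.

Sections of smaller arity are $F'$-simple by Lemma 4. Now take a section $Y_w$ of arity $m$ and a free region $\sigma'$ of $F'$. This region lies in a free region of $F$, so the boundary of $Y_w\cap\sigma'$ in $\sigma'$ is contained in $S_F(Y_w)$. If $\sigma'$ has dimension one, this boundary is finite. Otherwise, each tuple in $\sigma'$ has two coordinates in different components of $\Gamma$. Then $\sigma'$ misses $N_w$, and the boundary is again flat. By Claim 3, $Y_w$ is $F'$-simple. ∎

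**Theorem 12.** *Let $\mathfrak D=(D,<,=,P_1,\dots,P_r)$ be o-minimal, where $<$ is a dense linear order without endpoints. The following are equivalent.*

1. *Concept satisfiability w.r.t. TBoxes in $\mathcal{ALC}(\mathfrak D)$ is decidable.*
2. *Consistency of $\mathcal{ALC}(\mathfrak D)$ ontologies is ExpTime-complete.*
3. *$\mathfrak D$ is a reduct of an $\omega$-admissible domain.*
4. *$\mathfrak D$ is a reduct of an ExpTime-$\omega$-admissible domain.*
5. *The theory of $\mathfrak D$ is $\omega$-categorical.*
6. *Every definable family of curves is bounded.*
7. *$\mathfrak D$ is framed.*

*Proof.* Lemma 5 shows that 7 implies 4 and 5. Theorem 1 gives $4\Rightarrow2$ and $3\Rightarrow1$, while $4\Rightarrow3$ and $2\Rightarrow1$ are immediate. If 1 holds, then every overt definable family of curves is bounded by Lemmas 8 and 10. Lemma 11 thus gives $1\Rightarrow7$, and it also gives $6\Rightarrow7$.

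For $5\Rightarrow6$, let $(\Gamma_p)$ be definable over the tuple $\bar c$. Each point $y$ in the component of $x$ belongs to a finite set definable over $\bar c,p,x$. Using the order, $y$ is itself definable over these elements. Distinct points $y$ therefore give distinct types of $(\bar c,p,x,y)$, and the Ryll-Nardzewski theorem bounds their number. ∎

The theorem needs no computability assumption on $\mathfrak D$, since the algorithm uses only a finite table of regions. Density cannot be dropped. The definable subsets of $(\mathbb Z,<,=)$ are finite unions of points and intervals, and reasoning over it is decidable [8, 10], but its theory is not $\omega$-categorical.

## 6. Arithmetic and Temporal Domains

For linear constraints, the classification becomes a short list.

**Corollary 13.** *Let $\mathfrak D$ extend $(\mathbb Q,<,=)$ by finitely many predicates, each given by one linear equation or inequality with rational coefficients. Suppose that there is a single $c\in\mathbb Q$ such that each predicate involves at most one variable, compares $x$ with $y$, or compares $x+y$ with $c$. Then consistency in $\mathcal{ALC}(\mathfrak D)$ is ExpTime-complete. In all other cases it is undecidable.*

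*Proof.* The listed predicates are simple for the frame with mark $c/2$ and links $x\mapsto c-x$. Conversely, assume that all curves are bounded. Take a predicate with at least two non-zero coefficients and fix all but two of the corresponding variables. Its boundary is the graph of a link $x\mapsto\alpha x+\beta$. This link has finite orbits, so it is the identity or a reflection. A third non-zero coefficient, or a second reflection, would give two links with the same $\alpha$ and different $\beta$. These generate a non-trivial translation, which has infinite orbits. ∎

Restricting the range of a predicate makes the boundary more delicate. For $\ell>0$, extend $(\mathbb R,<,=)$ by the predicates $y<x+1$ and $y<x+\sqrt2$, both restricted to $x,y\in(0,\ell)$. Consistency is then **ExpTime-complete if $\ell<1+\sqrt2$, and undecidable otherwise**.

To see this, consider the rotation by $1$ on a circle of length $1+\sqrt2$. Each of its steps adds $1$ or subtracts $\sqrt2$. If $\ell\ge1+\sqrt2$, the curve formed by the two offsets contains infinite orbits of this rotation. If $\ell<1+\sqrt2$, its components are pieces of orbits that avoid the arc $[\ell,1+\sqrt2)$. These have bounded length, and Lemma 4 gives a frame for both predicates. Irrational constants are known to cause undecidability for timed automata as well [17].

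The dichotomy also transfers to intervals.

**Theorem 14.** *Let $\mathfrak A$ extend Allen's relations on real intervals by finitely many predicates that are semialgebraic in the endpoints. Either $\mathfrak A$ is a reduct of an ExpTime-$\omega$-admissible domain and consistency in $\mathcal{ALC}(\mathfrak A)$ is ExpTime-complete, or consistency is undecidable.*

*Proof.* Let $\mathfrak D$ extend $(\mathbb R,<,=)$ by the $2k$-ary endpoint relation $P^e$ of each new $k$-ary predicate $P$. This is an o-minimal domain. If it is framed, we repeat the proof of Lemma 5 with diagrams on endpoints. The $k$-ary predicates of the larger domain are now the $2k$-ary regions that consist of tuples of intervals.

Otherwise, solvability of rule systems over $\mathfrak D$ is undecidable by Lemmas 10 and 11. We translate these systems to $\mathfrak A$ by letting each interval stand for its left endpoint. Comparisons become disjunctions of Allen's relations. The atom $P^e(x_1,y_1,\dots,x_k,y_k)$ becomes the statement that there are intervals $z_i$ that start together with $x_i$, end where $y_i$ starts, and satisfy $P(\bar z)$. Its negation becomes the statement that either some $y_i$ does not start after $x_i$, or such intervals satisfy $\neg P(\bar z)$. Solutions transfer in both directions by taking images and preimages under the map to left endpoints. Lemma 8 gives undecidability. ∎

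For instance, adding the predicate "shorter than" leads to undecidability, since $x\mapsto x+1$ is then a link of the endpoint structure.

## 7. Conclusion

We classified the o-minimal concrete domains with finitely many predicates that include equality and a dense linear order without endpoints. For these domains, being a reduct of an $\omega$-admissible domain is both necessary and sufficient for decidability of $\mathcal{ALC}(\mathfrak D)$, and ExpTime is the only complexity that occurs in the decidable case. For richer predicates of this kind, decidability can only be regained by restricting their use in the logic.

Our theorem concerns each fixed domain. We do not know whether one can decide, from a semilinear or semialgebraic description, on which side of the boundary a domain lies. We also leave open the classification of domains that do not provide an order, such as extensions of RCC8, and of domains that combine real arithmetic with a predicate for the integers.

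## A. Omitted Proofs for Section 3

**Proof of Lemma 4.** Write $\Gamma$ as the union of the graphs of a finite set of links that is closed under inverses. Let $E$ be the union of the components that meet $E_0$ or contain an endpoint of the domain of one of these links. This set is finite. Each gap of $E$ is either disjoint from the domain of a given link or is mapped by it onto a gap.

Consider a composition of these links that maps a gap to itself. If it is increasing, it is the identity, since a moved point would have an infinite orbit. Consequently, each gap has at most one decreasing map of this kind, and that map has exactly one fixed point. We add the components of these fixed points to $E$. A decreasing composition from a new gap to itself would be a restriction of one of the old maps, and would fix a point that is now a mark. Hence only identities remain.

There is thus at most one composition $g_{IJ}$ between any two gaps, and these maps form the frame $F'$. A walk that starts outside $E$ stays outside $E$, which gives the description of $\Gamma_{F'}$.

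For the second part, let $\pi$ be the position map of $F$ and let $I$ be a gap of $F'$. Every $x\in I$ lies in the same component as $\pi(x)$. The interval $\pi(I)$ therefore contains no mark of $F'$, and $\pi|_I$ is a link of $F'$. So the $F'$-region of a tuple determines the order of its $F$-positions. It also determines the marks and gaps of $F$ in which its coordinates lie. ∎

## B. Omitted Proofs for Section 4

**Proof of Lemma 7.** We first show that overt definable families of open subsets of $D$ are closed under intersection. Given $(X_q)$ and $(X_q')$, let $L$ exceed the total number of boundary points of $X_q$ and $X_q'$ for every $q$. An interval meets $X_q\cap X_q'$ iff it has $L$ disjoint open subintervals that each meet both sets. For the non-trivial direction, one of these subintervals contains no boundary point and hence lies in both sets.

Now let $X_i$ be the set of last vertices of walks through $A_1,\dots,A_i$. These sets are open and form definable families, and $X_1=A_1$ is overt. An interval $C$ meets $X_{i+1}$ iff $X_i$ meets the set of neighbours of $C\cap A_{i+1}$. The latter set is open and is overt in $p,C,A_{i+1}$. By induction, all $X_i$ are overt. The required condition says that some interval meets $X_n$. ∎

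**Proof of Lemma 8.** Bring each rule into the form $Q(x_1,\dots,x_k)\to\exists\bar y\,\psi_Q$, where $\psi_Q$ is a positive Boolean combination of domain literals and atoms $Q'(\bar v)$. All heads use an initial segment of the same list of variables. For each variable $v$, introduce a feature $f_v$ and the inclusion $\top\sqsubseteq\exists f_v,f_v.{=}$.

For each rule, add $A_Q\sqsubseteq\psi_Q^*$ with a new concept name $A_Q$. The translation preserves Boolean connectives and replaces $P(v_1,\dots,v_k)$ by $\exists f_{v_1},\dots,f_{v_k}.P$. An atom $\alpha=Q'(v_1,\dots,v_k)$ receives its own role $r_\alpha$ and is replaced by
$$\exists r_\alpha.A_{Q'}\ \sqcap\ (\forall f_{v_1},r_\alpha f_{x_1}.{=})\ \sqcap\dots\sqcap\ (\forall f_{v_k},r_\alpha f_{x_k}.{=}).$$

Given a model with an instance of $A_{\mathsf{Start}}$, interpret $Q$ by the tuples $(f_{x_1}(d),\dots,f_{x_k}(d))$ for instances $d$ of $A_Q$. This is a solution.

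Given a solution, take as individuals all valuations $\nu$ of the variables, with $f_v(\nu):=\nu(v)$. Let $A_Q$ contain the valuations that satisfy $\psi_Q$, and let $r_\alpha$ relate $\nu$ to $\nu'$ iff $\nu'(x_i)=\nu(v_i)$ for all $i\le k$. If $\nu$ satisfies $\alpha$, the rule for $Q'$ provides an $r_\alpha$-successor in $A_{Q'}$. We thus obtain a model in which $A_{\mathsf{Start}}$ is non-empty. ∎

**Proof of Claim 1.** There is nothing to show if $\mathrm{lo}(\rho)=\infty$. We use induction on $n=\mathrm{lo}(\rho)$ and treat $\mathsf{Lt}$ first.

Assume $\mathsf{Lt}(\tau,\rho)$, and choose $x$ in the enclosure of $\rho$ with $\mathrm{dist}(x)=n$. By $\mathsf{Out}(\rho)$ we have $n\ge1$. Hence there is a slot $j$ with $x\in I_j$ and $\mathrm{dist}(f_j(x))=n-1$. As $\mathsf{Off}_j(\rho)$ fails, the rule provides $\rho'$ with $\mathsf{Le}(\tau,\rho')$ whose enclosure contains $f_j(x)$. The induction hypothesis gives $\mathrm{hi}(\tau)\le\mathrm{lo}(\rho')\le n-1$.

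Now assume $\mathsf{Le}(\tau,\rho)$. Either $\mathsf{In}(\tau)$ holds and $\mathrm{hi}(\tau)=0$, or there is a step to some $\tau'$ with $\mathsf{Lt}(\tau',\rho)$. In the second case, $\mathrm{hi}(\tau)\le\mathrm{hi}(\tau')+1\le n$. ∎

**Proof of Claim 2.** Let $U_0$ be the set of tokens that satisfy $\mathsf{In}$, and $U_{n+1}$ the set of tokens with a step into $U_n$. Let $L_0$ contain all tokens. Let $L_{n+1}$ contain the tokens that satisfy $\mathsf{Out}$ and, for every $j$, either satisfy $\mathsf{Off}_j$ or have a $j$-step into $L_n$. The interpretation
$$\mathsf{Le}:=\bigcup_nU_n\times L_n,\qquad \mathsf{Lt}:=\bigcup_nU_n\times L_{n+1}$$
satisfies both rules. Any tokens $\tau_n\in U_n\cap L_n$ have the required properties, so it suffices to find these.

Let $S$ be the number of slots. Take links from the hypothesis of the lemma that connect more than $(S+1)^n$ points. We may restrict them to have bounded domains and ranges. Put each link and each inverse into its own slot $j$, with $I_j$ its domain and $M_j$ containing its graph. The other slots receive empty intervals. For a link $f$ in slot $j$, continuity and strict monotonicity give the following.

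> $(*)$ If $x\in I_j$ and $l'<f(x)<u'$, then every sufficiently small enclosure containing $x$ has a $j$-step to $[l',u']$.

Choose $x$ in the large component. Moving $x$ slightly keeps more than $(S+1)^n$ points in its component. We may therefore assume that no endpoint of a non-empty $I_j$ lies within graph distance $n$ of $x$, as this excludes only finitely many choices. Since degrees are at most $S$, some point $y$ has distance exactly $n$ from $x$. Choose a target $(a,b)\ni y$ whose closure contains no point at distance less than $n$ from $x$.

Induction on $i$ using $(*)$ shows two facts about a point $z$.

- If a walk with $i$ edges leads from $z$ into $(a,b)$, then all sufficiently small enclosures containing $z$ give tokens in $U_i$.
- If no point at distance less than $i$ from $z$ lies in $[a,b]$ or is an endpoint of a non-empty $I_j$, then all sufficiently small enclosures containing $z$ give tokens in $L_i$.

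For the second fact, note that for $i\ge1$ and each slot $j$, the point $z$ lies either in $I_j$ or outside its closure. In the latter case $\mathsf{Off}_j$ holds for small enclosures. The token with enclosure $[x,x]$ is now the required $\tau_n$. ∎

## C. Omitted Proofs for Section 5

**Proof of Claim 3.** Comparisons of positions are constant on a region. Hence a simple set is locally constant on each region outside finitely many hyperplanes. This proves the direction from left to right.

Conversely, let $S_G(Y)\cap B$ be flat. Let $C$ be a finite set that contains the marks, the endpoints of the sides of $B$, and the constants of the covering hyperplanes, and that is closed under the links of $G$. Remove all hyperplanes $x_i=c$ with $c\in C$. The rest of each free region splits into finitely many pieces according to the order of its parameters $t_l$ relative to $C$.

Each piece is simple and definably connected, and lies inside or outside $B$. A piece inside $B$ misses $S_G(Y)$. Thus $Y\cap B$ contains or misses each piece. On each removed hyperplane, $Y$ is given by a section of smaller arity, so the intersection of $Y\cap B$ with it is simple too. ∎

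**Proof of Claim 4.** Fix a free region of $F$ and identify it with its parameter set $U\subseteq D^d$. Let $Y\subseteq U$ correspond to $Y_w$, and let $Z$ be the boundary of $Y$ in $U$. Then $\dim Z<d$.

Decompose $Z$ into cells. Only finitely many hyperplanes $t_l=c$ meet one of these cells in a set of the same dimension as that cell. Let $Z'$ be the result of removing these hyperplanes from $Z$. It is open in $Z$, and no non-empty open subset of $Z'$ lies in a hyperplane $t_l=c$. It suffices to show that $\dim Z'\le1$. By cell decomposition and monotonicity, a set of dimension at most one consists of a flat set and finitely many threads.

Suppose that $e:=\dim Z'\ge2$. Decompose $Z'$ compatibly with $Y$, and choose an $e$-dimensional cell. Away from a subset of smaller dimension, it misses the closures of the other cells. By cell decomposition and monotonicity in each variable, we therefore find a box $B\subseteq U$ and a set $T$ of $e$ coordinates with the following properties.

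- The set $Z\cap B$ lies in $Z'$. It is the graph of a continuous map $(h_j)_{j\notin T}$ defined on the projection of $B$ to $T$.
- Each $h_j$ is, in each variable, constant or strictly monotone throughout this projection.
- Membership in $Y$ is constant on $Z\cap B$.

The set $B\setminus Z$ is covered by the sets $B_j^+$ and $B_j^-$ on which $t_j>h_j$ and $t_j<h_j$, respectively. Each of them is definably connected and misses $Z$, so membership in $Y$ is constant on it. Two such sets with different indices $j$ intersect. Moreover, membership is not constant on $B$, since $B$ meets $Z$. It follows that, for every $j\notin T$, membership on at least one of $B_j^+,B_j^-$ differs from membership on $Z\cap B$.

Choose $j\notin T$. The function $h_j$ is not constant, so it is strictly monotone in some $t_i$. Fix the variables in $T\setminus\{i\}$, of which there is at least one. Also fix, at their resulting values, all $t_{j'}$ for which $h_{j'}$ is constant in $t_i$. What remains of $Z\cap B$ is an arc along which every remaining parameter is strictly monotone. From each point of this arc, an arbitrarily small change of $t_j$ changes membership in $Y$.

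In the original coordinates, fixing these parameters yields a section $Y'$ of arity less than $m$. The arc is a subset of $S_F(Y')$ that is not flat. Since $Y'$ is $F$-simple, this contradicts Claim 3. ∎

**Proof of Claim 5.** Split the $m$ coordinates into two non-empty groups, and write a box accordingly as $C=C'\times C''$. The *slices* of $Y_w\cap C$ are the sets $\{v\in C''\mid(u,v)\in Y_w\}$ for $u\in C'$. Counting slices is the usual test for independence of variables [18]. We call $C$ *mixed* if there are infinitely many slices for every split.

*Being mixed is existential in $w$ and $C$.* It suffices to bound the number of slices whenever it is finite, since exceeding a fixed bound is an existential condition. More generally, consider a definable family of equivalence relations, and a member with finitely many classes on a set $X$. Let $X'$ consist of the points of $X$ that lie in the closure of a class other than their own. Then $\dim X'<\dim X$, and the classes are closed and open in $X\setminus X'$. The number of classes meeting $X\setminus X'$ is thus at most the number of its definably connected components, which is uniformly bounded. Repeating the argument on $X'$, at most $m$ times, gives the bound.

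*A box that meets $N_w$ is mixed.* Suppose that some split of $C$ has finitely many slices. Choose tuples $u$ representing them and finitely many tuples $v$ distinguishing them. Then $Y_w\cap C$ is a Boolean combination of $C$ and the sections obtained by fixing these tuples. It is therefore $F$-simple, and $C$ misses $N_w$ by (1).

Now let $\theta(w,B)$ say that $B$ contains $L$ pairwise separated mixed boxes, for a large constant $L$. This condition is existential. It holds if $B$ meets $N_w$, since we can place the boxes along a thread. We show that if it holds and $B$ misses $N_w$, then all two-dimensional projections of $B$ meet $\Gamma_F$.

Discard the boundedly many boxes that have a mark in one of their sides. For each remaining box $C=C_1\times\dots\times C_m$, the sets $\pi(C_i)$ are intervals. Join $i$ and $j$ if $\pi(C_i)$ meets $\pi(C_j)$. The resulting graph is connected. Otherwise, all comparisons of positions across some split would be constant on $C$. As $Y_w\cap C$ is simple by (1), that split would have finitely many slices.

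If $L$ is large enough, there are $2m-1$ boxes $C^1,\dots,C^{2m-1}$ with the same graph and with corresponding sides in the same gaps. For each $i$, the intervals $\pi(C_i^t)$ are pairwise disjoint. Their order is the same for adjacent coordinates, and thus for all coordinates. We may assume that they increase with $t$.

Choose $z\in\pi(C_1^m)$. We claim that, if coordinate $i$ has distance $r$ from coordinate $1$, then $z$ lies in the convex hull of $\pi(C_i^{m-r})\cup\pi(C_i^{m+r})$. This is clear for $r=0$. If it holds for $i$, and $j$ is a neighbour at distance $r+1$, then a common point of $\pi(C_i^{m-r-1})$ and $\pi(C_j^{m-r-1})$ lies below $z$. Likewise, $\pi(C_j^{m+r+1})$ has a point above $z$. This proves the claim. Hence every side of $B$ contains a point with position $z$, and all two-dimensional projections of $B$ meet $\Gamma_F$.

We conclude that a rectangle meets $\Gamma_w$ iff it meets $\Gamma_F$ or is the projection, to two distinct coordinates, of a box $B$ with $\theta(w,B)$. Since $\Gamma_F$ is overt, this condition is existential. ∎

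**Proof of Claim 6.** We first show that the union has dimension at most one. Decompose the set $\{(w,x,y)\mid(x,y)\in\Gamma_w\}$ into cells such that each non-empty fibre over a parameter $w$ is a point or the graph of a link. Each $\Gamma_w$ lies in the closure of these graphs. If the union had dimension two, some cell with one-dimensional fibres would therefore have a two-dimensional projection to $(x,y)$.

Such a cell has the form
$$\{(w,x,h(w,x))\mid w\in W,\ \alpha(w)<x<\beta(w)\},$$
where $h,\alpha,\beta$ are continuous and the bounds may be infinite. For some $x_0$, the function $w\mapsto h(w,x_0)$ takes infinitely many values. Its domain has finitely many definably connected components, so there is a point $w_0$ at which it is not locally constant. Put $f:=h(w_0,\cdot)$.

Given $n\ge2$, choose $x_{-n}<\dots<x_0<\dots<x_n$ in the domain of $f$. For $w\in W$ close to $w_0$, the link $f':=h(w,\cdot)$ is defined at all these points, and $f'(x_i)$ lies strictly between $f(x_{i-1})$ and $f(x_{i+1})$ for $|i|<n$. We can choose such a $w$ with $f'(x_0)\ne f(x_0)$.

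Then $g:=f^{-1}\circ f'$ is increasing, moves $x_0$, and maps $[x_{-i},x_i]$ into $(x_{-i-1},x_{i+1})$ for $0\le i<n$. The points $x_0,g(x_0),\dots,g^n(x_0)$ are thus defined and distinct, and they lie in one component of $\Gamma_w\cup\Gamma_{w_0}$. As $n$ is arbitrary, this contradicts boundedness.

So the union has dimension at most one. It consists of finitely many points, graphs of links, and horizontal or vertical segments. Through each of its points passes the graph of a link contained in it. This excludes horizontal and vertical segments, because near all but finitely many points of such a segment the union would consist of that segment alone. The finitely many remaining points are covered by finitely many further graphs of links. The union is also symmetric, and hence a curve. ∎
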